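# Which Functions Are Capability Transfer Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capability transfer function of a mixed capability game lists the equilibrium payoffs under each assignment of capabilities to players. We determine which functions occur for finite games with at least two players that are *robust*: small payoff perturbations move the finitely many listed payoff vectors without changing where each is listed. Almost every game is robust. For mixed Nash equilibria, a function occurs if and only if it lists finitely many vectors, each on a box of capability profiles, and the vectors can be given signs $\pm1$ that sum to 1 at every profile. Every such function is realized by a polymatrix game in which each capability increment adds a single strategy. The sign condition reduces to oddness when only one player's capability varies, but it is NP-complete to test when two vary. We also characterize the pure-equilibrium transfer functions of robust games and of robust potential games.

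## 1 Introduction

Giving players more strategies can change the outcome of a game in unexpected ways. Jia, Rinard, and Yang [6], building on Yang et al. [16], proposed recording these changes in a *capability transfer function*. They computed this function for one congestion game and showed by example that a player can lose by becoming more capable. We ask the inverse question: if monotonicity can fail, what laws does a capability transfer function obey?

The closest earlier results concern a single game or a single enlargement of a game. Lehrer, Solan, and Viossat [7] and Vigeral [15] characterized the possible sets of equilibrium payoffs of one game. Von Schemde and von Stengel [13], for two players, and Govindan, Laraki, and Pahl [2], in general, showed that a regular equilibrium can be made unique by adding inferior replies exactly when its index is $+1$. The latter authors also prescribe equilibria and their indices in one perturbed enlargement of a given game [3]. Our problem leaves the game free, but requires controlling all equilibria of a whole grid of overlapping subgames at once.

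We solve this problem for robust games, a class that contains almost every finite game. Classical index theory gives a necessary condition, and our main contribution is an explicit construction showing that there is no other obstruction. Section 2 defines robustness and explains why it is needed. Section 3 gives the characterization for mixed Nash equilibria and the complexity of testing it. Section 4 treats pure Nash equilibria.

## 2 Robust Games and Capability Transfer Function

Throughout, games are finite and have $n\ge2$ players. We write $[a,b]$ for the set of integers from $a$ to $b$. The first definition is from [6].

**Definition 1.** In a *mixed capability game*, player $i$ has strategy spaces $\mathcal L^i_1\subsetneq\dots\subsetneq\mathcal L^i_{b_i}$ and a payoff function $u_i:\prod_k\mathcal L^k_{b_k}\to\mathbb R$. At a *capability profile* $c\in\mathcal C=\prod_i[1,b_i]$, player $i$ is restricted to $\mathcal L^i_{c_i}$. The *capability transfer function* maps $c$ to the set $f(c)\subseteq\mathbb R^n$ of expected payoff vectors of the mixed Nash equilibria at $c$.

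Without further assumptions, the values at different profiles are unrelated.

*Example 1.* Choose an arbitrary $n$-player game $H^c$ for every $c\in\mathcal C$. Let player $i$ choose a report $r_i\in[1,c_i]$, a guess $q_i\in[1,b_{i+1}]$, and an action in each of the chosen games, with player indices taken modulo $n$. Their payoff is their payoff in $H^r$ plus
$$K(r_i-q_{i-1})-\mathbf 1[q_i\ne r_{i+1}].$$
For large $K$, strict dominance forces $r=c$, and then $q_i=c_{i+1}$. The extra terms vanish, so $f(c)$ is the set of equilibrium payoffs of $H^c$. Hence the values $f(c)$ can be chosen independently among the nonempty finite unions of compact axis-parallel rectangles when $n=2$ [7], and among the nonempty compact semialgebraic sets when $n\ge3$ [15].

In Example 1, a vector that appears at two profiles comes from two different equilibria whose payoffs happen to agree. A small perturbation can destroy this agreement. We are interested in the structure that survives perturbation.

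For any $f:\mathcal C\to2^{\mathbb R^n}$, let $Y=\bigcup_c f(c)$. The *region* of $y\in Y$ is $B_y=\{c\mid y\in f(c)\}$.

**Definition 2.** A game with capability transfer function $f$ is *robust* if $Y$ is finite and the following holds for every $\eta>0$. For each sufficiently small perturbation of the payoffs, there is a map $\varphi:Y\to\mathbb R^n$ with $\|\varphi(y)-y\|<\eta$ for all $y$, such that the perturbed game has capability transfer function $c\mapsto\varphi(f(c))$.

The map $\varphi$ does not depend on $c$. For small $\eta$ it is injective, so the perturbed game has the same family of regions.

**Definition 3.** A *box* is a nonempty set $\prod_i[l_i,h_i]\subseteq\mathcal C$. A function $f:\mathcal C\to2^{\mathbb R^n}$ is a *signed tiling* if:

- $Y$ is finite and every region is a box.
- There are signs $\sigma:Y\to\{+1,-1\}$ with $\sum_{y\in f(c)}\sigma(y)=1$ for every $c\in\mathcal C$.

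The second condition makes every $|f(c)|$ odd, as in the oddness theorem for equilibria [5]. It is strictly stronger than oddness.

*Example 2.* Take five distinct vectors and define $f$ as follows.

| | $c_2=1$ | $c_2=2$ | $c_2=3$ |
|---|---|---|---|
| $c_1=1$ | $\{y_4\}$ | $\{y_2\}$ | $\{y_5\}$ |
| $c_1=2$ | $\{y_1\}$ | $\{y_1,y_2,y_3\}$ | $\{y_3\}$ |

All regions are boxes and all values have odd size. Each of $y_1,y_2,y_3$ appears alone somewhere, so each must have sign $+1$. Their signs then sum to 3 at $(2,2)$, so $f$ is not a signed tiling.

## 3 Mixed Nash Equilibria and Signed Tilings

Let $\|f\|=\sum_c|f(c)|$ be the size of the table of $f$. A game is *polymatrix* if each player's payoff is a sum of terms that each involve their own strategy and at most one other player's strategy. The main theorem is the following.

**Theorem 1.** *Let $n\ge2$.*

1. *For fixed finite strategy spaces, Lebesgue almost every choice of payoffs gives a robust game.*
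2. *A function $f:\mathcal C\to2^{\mathbb R^n}$ is the capability transfer function of a robust game if and only if it is a signed tiling.*
3. *Every signed tiling $f$ is realized by a robust polymatrix game with exactly $|f(c)|$ equilibria at each $c$, at most $5\|f\|$ strategies per player, and $|\mathcal L^i_{j+1}|=|\mathcal L^i_j|+1$ for all $i$ and $j<b_i$.*

The numerical values of the distinct vectors in $Y$ are unconstrained. For instance, every injective single-valued function is a signed tiling. There are therefore open sets of games in which the equilibrium is always unique and every added strategy strictly hurts every player. In contrast, the pattern in Example 2 occurs only on a null set of games, whichever five vectors are used. Part 3 allows the initial spaces $\mathcal L^i_1$ to be large.

Section 3.1 establishes necessity. Section 3.2 gives the construction in three lemmas and derives the theorem. Section 3.3 shows how hard the condition is to test.

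### 3.1 Characteristics of robust games

We use the following terminology.

- An equilibrium is *regular* if every unused available strategy is strictly worse than the used ones, and the indifference equations among the used strategies have a nonsingular Jacobian. The variables of these equations range over the mixed profiles with the same supports.
- A mixed capability game is *generic* if all equilibria at all capability profiles are regular, and distinct equilibria have distinct payoff vectors, even when they occur at different capability profiles.
- A *passive term* is a function of the other players' strategies that is added to $u_i$. Passive terms change neither the equilibria nor their regularity.

We also use two classical facts about finite games.

- **(R1)** For almost all payoffs, every equilibrium is regular. A game whose equilibria are all regular has finitely many of them [1, 5].
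- **(R2)** A regular equilibrium has an index $\pm1$, which is unchanged by adding or deleting strictly inferior replies to it. If all equilibria are regular, their indices sum to 1 [4, 11]; see also [2, Section 2.1].

The first lemma is an elementary consistency property, of the kind used in revealed preference tests of Nash behavior [14].

**Lemma 1.** *The set of capability profiles at which a given mixed profile $p$ is an equilibrium is empty or a box.*

*Proof.* The conditions on player $i$ involve only $c_i$. The support of $p_i$ must lie in $\mathcal L^i_{c_i}$, which is a lower bound on $c_i$. No strategy in $\mathcal L^i_{c_i}$ may earn more than $u_i(p)$ against $p_{-i}$, which is an upper bound on $c_i$. ∎

**Lemma 2.** *Almost every game is generic. Every generic game is robust, and its capability transfer function is a signed tiling.*

*Proof.* Applying (R1) at each $c$ shows that almost every game has only regular equilibria. Fix such a game and vary its passive terms. Its finitely many equilibria do not change. If $p\ne p'$ are two of them, then $p_{-i}\neq p'_{-i}$ for some $i$, because $n\ge2$. The equation $u_i(p)=u_i(p')$ is thus a nontrivial affine condition on the passive terms. The set of nongeneric games is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

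Now let $G$ be generic. Each $y\in Y$ is the payoff of exactly one equilibrium $p^y$, so $B_y$ is a box by Lemma 1. Passing from the lowest corner of $B_y$ to any other point of $B_y$ adds only strictly inferior replies to $p^y$. By (R2), the index of $p^y$ is constant on $B_y$, and these indices are the required signs.

It remains to prove robustness. The indifference equations of $p^y$ do not depend on $c$. By the implicit function theorem, after a small perturbation they have a unique solution $\tilde p^y$ near $p^y$. Let $c\in B_y$. The unused strategies remain strictly worse throughout a neighborhood of $p^y$, so $\tilde p^y$ is an equilibrium at $c$ and is the only one in that neighborhood. By compactness, every equilibrium at $c$ of a sufficiently close game is near an equilibrium of $G$ at $c$. The perturbed equilibria at $c$ are therefore exactly the $\tilde p^y$ with $y\in f(c)$. Let $\varphi(y)$ be the perturbed payoff vector of $\tilde p^y$. ∎

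### 3.2 Games with a prescribed capability transfer function

We first build a system of linear complementarity conditions and then turn it into a game.

- A *system* consists of a finite set $T$ of variables and an affine function $g_t:\mathbb R^T\to\mathbb R$ for each $t\in T$.
- For each player $i$ and each $j\in[2,b_i]$, a different variable is designated as the *signal* of player $i$ at level $j$. It is *available* at $c$ if $j\le c_i$. All other variables are always available.
- A vector $z\ge0$ is a *solution at $c$* if $z_t=0$ for unavailable $t$, $g_t(z)\le0$ for available $t$, and $g_t(z)=0$ whenever $z_t>0$.
- A solution is *nondegenerate* if $g_t(z)\ne0$ for every $t$ with $z_t=0$, available or not, and the matrix $(\partial g_t/\partial z_{t'})_{t,t'\in\operatorname{supp}z}$ is nonsingular.
- The system is *bounded* if the set $Z=\{z\ge0\mid g_t(z)\ge0\text{ whenever }z_t>0\}$ is bounded. Every solution lies in $Z$.

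The conversion adapts the idea of imitation games [8]. It uses backup strategies to handle imitators who lack a signal.

**Lemma 3.** *Suppose a system is bounded and all its solutions are nondegenerate. There are a polymatrix game and an injective map $z\mapsto p(z)$, independent of $c$, with these properties.*

- *The equilibria at $c$ are exactly the $p(z)$ with $z$ a solution at $c$, and all are regular.*
- *Player $i$ has at most $|T|+b_i$ strategies, and each capability increment adds one.*
- *For each variable $t$ that is not a signal, players 1 and 2 each have a strategy that is used in $p(z)$ if and only if $z_t>0$.*

*Proof.* Give each variable a *holder*. A player $i\ge2$ holds their own signals. Player 2 also holds all remaining variables, including the signals of player 1.

Player 1 has the strategies $T\cup\{0\}$. A player $i\ge2$ has a strategy $0$, a strategy $t$ for each variable they hold, and a backup strategy $\bar t$ for each of their own signals. If $t$ is the signal of a player $i\geq1$ at level $j$, then that player's strategy $t$ is added at capability $j$. All other strategies are present at capability 1.

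Choose $N>\sup_{z\in Z}\sum_t(z_t+|g_t(z)|)$ and put $\theta=1/(2|T|+1)$. Given a mixed profile $p$, define $z_t=Np_i(t)$ and $\bar z_t=Np_i(\bar t)$, where $i$ holds $t$. Put $\bar z_t=0$ if $t$ has no backup. The expected payoffs of the pure strategies are
$$
\begin{aligned}
\text{player }1:&\quad 0\mapsto0,\qquad t\mapsto g_t(z)-\bar z_t,\\
\text{player }i\ge2:&\quad 0\mapsto\theta,\qquad t\mapsto p_1(t),\qquad \bar t\mapsto p_1(t)/2.
\end{aligned}
$$
These expressions are affine in the other players' probabilities, so they define a polymatrix game.

*Every equilibrium gives a solution.* Let $p$ be an equilibrium at $c$. If $z_t>0$, then $p_1(t)\ge\theta$. Thus both player 1 and the holder can play $t$, so $t$ is available. Since player 1 uses $t$, we also have $g_t(z)\ge\bar z_t\ge0$. Hence $z\in Z$.

If $\bar z_t>0$, then $p_1(t)\ge2\theta$, and so $\bar z_t\le g_t(z)$. In this case $t$ is unavailable, since otherwise its holder would strictly prefer $t$ to $\bar t$.

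It follows that $\sum_t(z_t+\bar z_t)<N$, so every player $i\ge2$ uses strategy 0. The holder of $t$ can always play $t$ or $\bar t$, so $p_1(t)\le2\theta$ for all $t$. Hence player 1 also uses strategy 0. Therefore $g_t(z)\le\bar z_t$ whenever player 1 can play $t$, with equality when they use it. Since $\bar z_t=0$ for available $t$, the vector $z$ is a solution at $c$.

*The solution determines the equilibrium.* By nondegeneracy, each $t$ falls into one of four cases, and the preceding conditions force these values:

| Case | $p_1(t)$ | $\bar z_t$ |
|---|---|---|
| $z_t>0$ | $\theta$ | $0$ |
| $g_t(z)<0$ | $0$ | $0$ |
| $g_t(z)>0$ and $t$ is an unavailable signal of player 1 | $0$ | $0$ |
| $g_t(z)>0$ and $t$ is an unavailable signal of a player $i\ge2$ | $2\theta$ | $g_t(z)$ |

All remaining probability is on the strategies 0. The case is determined by $z$ and $t$ alone, because $g_t(z)>0$ already implies that $t$ is an unavailable signal. This defines $p(z)$ independently of $c$.

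*Every solution gives a regular equilibrium.* If $z$ is a solution at $c$, the table defines a mixed profile feasible at $c$, by the choice of $N$ and $\theta$. Player 1 earns 0 from each used strategy and a negative amount from each other playable strategy. Every other player earns $\theta$ from each used strategy and at most $\theta/2$ from each other playable strategy.

The indifference equations form a square affine system. The holders' equations determine $p_1$. The equations of player 1 for $t\in\operatorname{supp}z$ determine $z$, by nondegeneracy, and the remaining ones determine $\bar z$. The system has a unique solution, so it is nonsingular. ∎

Now fix a signed tiling $f$ with signs $\sigma$, and write $B_y=\prod_i[l^y_i,h^y_i]$. For each $r\in\mathcal C$, we encode $f(r)$ as the fixed points of a map on a line. The use of squared distances to encode fixed points follows [9].

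- Give each positive $y$ a set $V_y$ of one *node*, and each negative $y$ a set $V_y=\{y^L,y^R\}$ of two nodes. Let $V$ be the disjoint union of these sets, and let $\nu=|V|$.
- List $f(r)$ so that the signs read $+,-,+,\dots,-,+$. Replace each vector by its nodes, with $y^L$ before $y^R$. Call the resulting list $V(r)$, and let $\pi_r(v)\in[1,|V(r)|]$ be the position of $v$.
- The *target* $\tau_r(v)$ is $\pi_r(v)$ for the node of a positive vector, $\pi_r(v)-1$ for a node $y^L$, and $\pi_r(v)+1$ for a node $y^R$. For $v\notin V(r)$, put $\tau_r(v)=1$. Every target is a position in $V(r)$.
- For a nonzero weight vector $\xi\in\mathbb R_{\ge0}^V$ with total weight $m$, define
$$D_r(v,\xi)=\sum_{w\in V}(\pi_r(v)-\tau_r(w))^2\,\xi(w),\qquad \mu_r=\frac1m\sum_{w\in V}\tau_r(w)\,\xi(w).$$
Let $M_r(\xi)$ be the set of $v\in V(r)$ that minimize $D_r(v,\xi)$. These are the nodes whose positions are nearest to $\mu_r$.

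We say that $\xi$ is *uniform on $V_y$* if it is a positive multiple of the indicator of $V_y$.

**Lemma 4.** *Let $\xi\geq0$ be nonzero.*

1. *We have $\operatorname{supp}\xi\subseteq M_r(\xi)$ if and only if $\xi$ is uniform on $V_y$ for some $y\in f(r)$. In that case $M_r(\xi)=V_y$.*
2. *If $\xi(V\setminus V_y)<m/(10\nu)$ and $\operatorname{supp}\xi\subseteq\bigcup_{r\in B_y}M_r(\xi)$, then $\xi$ is uniform on $V_y$.*

*Proof.* For part 1, suppose $\operatorname{supp}\xi\subseteq M_r(\xi)$. The support is one node or two adjacent nodes. A single node must be its own target, so it belongs to a positive vector. Two nodes at positions $k,k+1$ require $\mu_r=k+\frac12$. If one belonged to a positive vector, both would have the same target and $\mu_r$ would be an integer. So they are the nodes of a negative vector. Their targets are $k-1$ and $k+2$, which forces equal weights. The converse and the last assertion follow by computing $\mu_r$.

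For part 2, deleting the weight outside $V_y$ changes each $\mu_r$ by less than $0.1$. If $y$ is positive, this gives $M_r(\xi)=V_y$ for all $r\in B_y$, and the claim follows.

If $y$ is negative, put $\alpha=\xi(y^R)/\xi(V_y)$ and $k_r=\pi_r(y^L)$. For all $r\in B_y$,
$$|\mu_r-(k_r-1+3\alpha)|<0.1.\tag{1}$$
If $y^L$ is in the support, then $|\mu_r-k_r|\le\frac12$ for some $r\in B_y$, so $0.4<3\alpha<1.6$. Likewise, if $y^R$ is in the support, then $1.4<3\alpha<2.6$. At least one of them is in the support, so $0<\alpha<1$, and hence both are.

Thus $1.4<3\alpha<1.6$. By (1), $M_r(\xi)\subseteq V_y$ for all $r\in B_y$, so the support is $V_y$. The left side of (1) is then zero, and the conditions for $y^L$ and $y^R$ become $3\alpha\le1.5$ and $3\alpha\ge1.5$. ∎

We next combine these encodings. An equilibrium must be the same mixed profile throughout its region, although the equilibria that accompany it depend on $c$. We therefore let the signals reveal $c$, except when the weight is concentrated on some $V_y$. In that case a variable $\beta_y$ suppresses the signals that distinguish points of $B_y$.

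The variables are $x_{r,v}$ for $r\in\mathcal C$ and $v\in V(r)$, the $\beta_y$ for $y\in Y$, and the signals $s_{i,j}$ for $j\in[2,b_i]$. Let $s_{i,1}$ be the constant 1, and put
$$\xi(v)=\sum_{r:\,v\in V(r)}x_{r,v},\quad m=\xi(V),\quad S(r)=\sum_i r_i\,s_{i,r_i},\quad b=\sum_ib_i,\quad \varepsilon=\frac1{2b\nu^2}.$$
The affine functions of the three kinds of variables are, respectively,
$$
\begin{aligned}
g_{r,v}&=S(r)-m-\varepsilon D_r(v,\xi),\\
g_y&=m-10\nu\,\xi(V\setminus V_y)-\beta_y,\\
g_{i,j}&=1-2\sum_{y:\ l^y_i<j\le h^y_i}\beta_y-s_{i,j}.
\end{aligned}
$$

For $y\in Y$, let $\kappa_y=0$ if $y$ is positive and $\kappa_y=5/2$ otherwise. Put $m_y=\sum_il^y_i/(1+\varepsilon\kappa_y)$. Define the vector $z^y$ by
$$x_{l^y,v}=m_y/|V_y|\ \ (v\in V_y),\qquad\beta_y=m_y,\qquad s_{i,j}=1\ \ (2\le j\le l_i^y),$$
with all other variables zero.

**Lemma 5.** *This system is bounded. Its solutions at $c$ are exactly the $z^y$ with $y\in f(c)$, and they are nondegenerate.*

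*Proof.* On $Z$, every $s_{i,j}\le1$, so $S(r)\le b$. If $m>0$, then some $g_{r,v}\ge0$, so $m\le b$. Finally $\beta_y\le m$. Thus $Z$ is bounded, and on $Z$ we have
$$0\le\varepsilon D_r(v,\xi)\le\tfrac12.\tag{2}$$

*Every solution has the stated form.* Take a solution at $c$. Since $S(1,\dots,1)=n\ge2$, the inequalities $g_{r,v}\le0$ and (2) give $m\ge3/2$.

Call $r$ *active* if $x_{r,v}>0$ for some $v$. For such a pair, $g_{r,v}=0\ge g_{r',v'}$ for all $(r',v')$. Taking $r'=r$ gives $v\in M_r(\xi)$. Changing one coordinate of $r$ and using (2) gives
$$r_is_{i,r_i}\ge j\,s_{i,j}-\tfrac12\qquad\text{for all } i \text{ and } j\in[1,b_i].$$
Consequently, every active $r$ satisfies
$$s_{i,r_i}>0,\qquad r_i\le c_i,\qquad r_i\ge j\ \text{ whenever }s_{i,j}=1.\tag{3}$$

Suppose all $\beta_y$ vanish. Then $s_{i,c_i}=1$ for all $i$, so only $c$ is active. By Lemma 4(1), $\xi$ is uniform on some $V_y$. This gives $g_y=m>0$, a contradiction.

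Hence some $\beta_y>0$, and so $\xi(V\setminus V_y)<m/(10\nu)$. At most one $y$ satisfies this inequality. Write $l=l^y$ and $h=h^y$. Then $s_{i,j}=1$ for every $j\le c_i$ outside $[l_i+1,h_i]$.

Since $\xi(V_y)>0$, some active $r^0$ lies in $B_y$. By (3), $l\le r^0\le c$. If $c_i>h_i$ for some $i$, then $s_{i,c_i}=1$, and (3) gives $r_i^0>h_i$, which is impossible. Hence $c\in B_y$.

Since $s_{i,l_i}=1$, every active $r$ satisfies $l\le r\le c$ and so lies in $B_y$. By Lemma 4(2), $\xi$ is uniform on $V_y$. Thus $\beta_y=m\ge3/2$, which forces $s_{i,j}=0$ for $l_i<j\le h_i$. The signals above $h_i$ are unavailable. By (3), only $l$ is active. Finally, $D_l(v,\xi)=\kappa_ym$ for $v\in V_y$, so $g_{l,v}=0$ gives $m=m_y$. The solution is $z^y$.

*Each $z^y$ is a nondegenerate solution on $B_y$.* At $z^y$, the functions of all positive variables vanish. So $z^y\in Z$, and (2) gives $m\ge S(l)-\frac12\ge\frac32$. For the variables that are zero, we have:

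- $g_{l,v}<0$ for $v\in V(l)\setminus V_y$, by Lemma 4(1).
- $g_{r,v}\le-\frac12$ for $r\ne l$, because $S(r)\le S(l)-1$.
- $g_{y'}=m-10\nu m<0$ for $y'\ne y$.
- $g_{i,j}=1-2m<0$ for $l_i<j\le h_i$, and $g_{i,j}=1$ for $j>h_i$.

None of these values is zero. At any $c\in B_y$, the positive values belong to unavailable signals, and every variable in the support of $z^y$ is available. Hence $z^y$ is a solution at $c$.

Order its support as signals, then the $x$ variables, then $\beta_y$. The matrix of partial derivatives is block triangular. Its first and last diagonal blocks are $-I$ and $-1$. The middle block is $-1$ if $y$ is positive, and otherwise it is
$$-\begin{pmatrix}1+\varepsilon&1+4\varepsilon\\1+4\varepsilon&1+\varepsilon\end{pmatrix}.$$
All blocks are nonsingular. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 2. A robust game has the same family of regions as every sufficiently close game, and generic games are dense. Lemma 2 therefore also gives necessity in part 2.

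Given a signed tiling, apply Lemma 3 to the system of Lemma 5. The equilibria at $c$ are the regular profiles $p(z^y)$ with $y\in f(c)$. It remains to set their payoffs.

For each $y$, choose a variable $t_y=x_{l^y,v}$ with $v\in V_y$. Players 1 and 2 use the corresponding strategies in $p(z^y)$ and in no other equilibrium. Pay player 1 an extra constant when player 2 plays $t_y$. Pay each other player an extra constant when player 1 plays $t_y$. These are passive terms, they keep the game polymatrix, and they can be chosen separately for each $y$ to make the payoff vector of $p(z^y)$ equal to $y$. The resulting game realizes $f$. It is generic, hence robust.

There are at most $2\|f\|$ variables $x_{r,v}$, at most $\|f\|$ variables $\beta_y$, and fewer than $|\mathcal C|\le\|f\|$ signals. So $|T|+b_i\le5\|f\|$. This proves part 3 and sufficiency in part 2. ∎

### 3.3 Recognizing capability transfer functions

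**Corollary 1.** *Consider functions $f$ for which every region is a box and every $|f(c)|$ is finite and odd.*

1. *If at most one player has $b_i>1$, every such function is realized by a robust game.*
2. *For $n=2$ and $b_1=2$, it is NP-complete to decide whether such a function, given as a table of rational vectors, is realized by a robust game.*

*Proof.* Consider a single row of profiles, indexed by $[1,k]$. Represent a region $[l,h]$ by an edge between vertices $l-1$ and $h$ of a multigraph on $[0,k]$. Orient it rightward for sign $+1$ and leftward for sign $-1$. The sum of the signs at $j$ is the net number of edges from $[0,j-1]$ to $[j,k]$. The sign condition therefore says that vertex 0 has net outdegree 1 and that every vertex in $[1,k-1]$ has equal indegree and outdegree.

Oddness says that $0$ and $k$ are exactly the vertices of odd degree. In that case the edges split into cycles and one trail from $0$ to $k$. Orienting these and applying Theorem 1 proves part 1.

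For part 2, the signs are a certificate of membership in NP. We reduce from monotone not-all-equal 3-SAT, which is NP-complete [12]. It asks for a two-coloring of variables under which no clause of three variables is monochromatic.

The rows $c_1=1$ and $c_1=2$ give two multigraphs on $[0,b_2]$. A box that meets both rows is an edge shared by both graphs, with the same orientation in each. Reserve distinct interior vertices $a_o,a_o+1$ for each occurrence $o$ of a variable, and $\alpha_C,\omega_C$ for each clause $C$. Create the following edges, each with its own payoff vector.

- Each row has its own edge $\{0,b_2\}$.
- Each occurrence has a shared edge $\{a_o,a_o+1\}$.
- In row 1, a variable with occurrences $o_1,\dots,o_d$ has the edges $\{a_{o_j}+1,a_{o_{j+1}}\}$, with indices modulo $d$.
- In row 2, a clause $C$ has the edge $\{\alpha_C,\omega_C\}$, and the edges $\{\alpha_C,a_o\}$ and $\{a_o+1,\omega_C\}$ for each of its occurrences.

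In both rows only $0$ and $b_2$ have odd degree, so every $|f(c)|$ is odd. In row 1, each variable forms a cycle, which can be balanced exactly when its shared edges have the same sign. In row 2, each clause forms four paths between $\alpha_C$ and $\omega_C$, and two must run each way. The direct edge is free, so this is possible exactly when the three shared edges do not all have the same sign. Thus valid signs exist if and only if the required coloring exists. ∎

## 4 Pure Nash Equilibria and Potential Games

The *pure* capability transfer function [6] lists only the payoffs of pure equilibria. In this section, robustness refers to that function.

A *potential game* has a function $\Phi$ whose change under any unilateral deviation equals the deviator's change in payoff. Finite potential games are exactly the congestion games with unrestricted resource payoff functions, up to isomorphism [10]. A set $U\subseteq\mathcal C$ is *upward closed* if $c\in U$ and $c\le c'\in\mathcal C$ imply $c'\in U$.

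**Theorem 2.** *Let $n\ge2$.*

1. *A function $f$ is the pure capability transfer function of a robust game if and only if $Y$ is finite and every region is a box.*
2. *The game can be chosen to be a potential game if and only if, in addition, $Y$ has an ordering $y_1,\dots,y_k$ such that every $U_j=B_{y_j}\cup\dots\cup B_{y_k}$ is upward closed and $U_1=\mathcal C$.*

For example, partition $[1,2]^3$ into the points $(1,1,1)$ and $(2,2,2)$ and the boxes $(*,1,2)$, $(1,2,*)$, and $(2,*,1)$. The relations $(1,1,2)\le(1,2,2)$, $(1,2,1)\le(2,2,1)$, and $(2,1,1)\le(2,1,2)$ would order the last three boxes cyclically. So this partition is the family of regions of a robust game, but of no robust congestion game.

*Proof.* *Necessity.* Add small passive terms that give distinct pure profiles distinct payoff vectors. This preserves any potential, and by robustness it preserves the regions. Each region now belongs to one pure profile, so it is a box by Lemma 1.

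In a potential game, order these profiles by increasing potential, breaking ties arbitrarily. If $c\le c'$, an equilibrium at $c$ is feasible at $c'$. Either it is still an equilibrium, or improving moves lead to one with strictly larger potential. Thus each $U_j$ is upward closed. A pure equilibrium exists at every $c$, so $U_1=\mathcal C$.

*Sufficiency.* Write $B_y=\prod_i[l_i^y,h_i^y]$ and $b=\sum_ib_i$. Each player chooses a report $r_i\in[1,c_i]$ and a label $e_i\in Y$. A label $y$ is *early* at $r$ if $r\not\ge l^y$, *live* if $r\in B_y$, and *expired* otherwise. Let $a^y$ be the profile with $r=l^y$ and all labels equal to $y$.

We define payoffs so that the pure equilibria at $c$ are exactly the $a^y$ with $c\in B_y$, and all are strict. Small perturbations then preserve all these equilibrium sets. For each $i$, the profiles $a^y_{-i}$ are distinct, so passive terms can set the payoff vector of $a^y$ to $y$. This gives a robust realization.

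For part 1, each player also chooses a bit $q_i$, which is 0 in $a^y$. If $Y$ is empty, use one label that is always early. Let $w_1=\mathbf1[q_1=q_2]$, $w_2=1-w_1$, and $w_i=0$ for $i>2$. Player $i$ receives:

- $-r_i-q_i$, if all labels are equal and live.
- $w_i$, if all labels are equal and expired.
- $w_i-b-2$, otherwise.

In the last two cases, player 1 or player 2 gains by flipping their bit. In the first case, with label $y$, a player gains by lowering $q_i$ to 0, lowering $r_i$ to $l_i^y$, or raising $r_i$ above $h^y_i$, whenever such a change is possible. Only $a^y$ with $c\in B_y$ remains. Any deviation from it either stays in the first case with a smaller payoff or enters the third case, so it is a strict equilibrium.

For part 2, there are no bits. Give $y_j$ the value $\operatorname{val}_r(y_j)=0$, $2j$, or $2j+1$ according as it is early, live, or expired at $r$. Let $\operatorname{top}(r)$ be the last label in the ordering that is not early at $r$. It exists because $U_1=\mathcal C$.

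If $\operatorname{top}(r)=y_j$, then $r\in U_j$ by upward closure. All later labels are early, so $y_j$ is live. It also has the largest value at $r$. Give every player the same payoff, namely the lexicographic rank of
$$\Big(\min_i\operatorname{val}_r(e_i),\ \ \mathbf 1[\text{all labels are equal and live}],\ \ -\sum_ir_i,\ \ |\{i\mid e_i=\operatorname{top}(r)\}|\Big).$$
This common payoff is a potential.

If the second entry is 0, some player has a label other than $\operatorname{top}(r)$. Switching to it lowers no entry and raises the fourth. If the second entry is 1, with label $y$, then lowering $r_i$ to $l^y_i$ preserves the first two entries and raises the third. Raising $r_i$ above $h^y_i$ raises the first. Again only $a^y$ with $c\in B_y$ remains.

After any deviation from this profile, another player still has label $y$, which is not expired. Hence the first entry does not rise. Either the second entry falls, or it is unchanged and the third falls. So $a^y$ is a strict equilibrium. ∎
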